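# Sharp Gaps for the Variational Gaussian Process on Binary Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian process (VGP) is a universal approximating family, but it is fitted through a bound that involves a Gaussian auxiliary model. We determine how much this bound loses for binary latent variables with logistic mean-field factors. Even with unlimited variational data and input dimension, the loss can be driven to zero only if the posterior factorizes. Among posteriors whose largest probability tends to zero, the worst-case loss tends to exactly $\frac12\log(\pi e/6)$ nats. For an Ising posterior on $d$ variables that VGPs of size $O(d^2)$ approximate arbitrarily well, size $S$ and a factorized auxiliary model incur a loss of at least $\frac12\log(d/\log S)-O(1)$. We match this up to an additive constant when $\sqrt{d\log d}\lesssim\log S\lesssim d$. The loss also biases inference. In a two-variable example, optimal VGPs give a rare mode a fraction tending to $\sqrt{6/(\pi e^3)}\approx0.308$ of its probability.

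## 1 Introduction

Variational inference replaces a posterior by a member of a tractable family. Its accuracy depends both on which distributions the family contains and on which one the objective selects. For the mean-field family the objective measures the KL divergence to the posterior. For hierarchical families that divergence is intractable, and one optimizes a weaker bound built from an auxiliary model (Agakov & Barber, 2004; Ranganath et al., 2016).

Tran et al. (2016) introduced the variational Gaussian process and proved a universal approximation theorem for continuous posteriors. They proposed it for discrete posteriors too, and fitted it with a factorized Gaussian auxiliary model. The natural strengthening of their theorem would cover discrete variables and the objective that is actually optimized.

We show that this strengthening is false, and we find what holds in its place. For strictly positive posteriors on binary variables, with logistic mean-field factors, there are three contributions.

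1. **Unlimited capacity.** The optimal gap between the objective and the log evidence is zero only for product posteriors. It never exceeds $0.42$ nats. As the largest posterior probability tends to zero, its worst-case value tends to $\frac12\log(\pi e/6)$ (Theorems 1 and 2).
2. **Finite capacity.** For an explicit Ising model, quadratic size suffices to approximate the posterior, but a bounded gap requires exponential size. The optimal gap at size $S$ is $\frac12\log(d/\log S)+O(1)$ for $\sqrt{d\log d}\lesssim\log S\lesssim d$. The lower bound holds at every size (Theorem 3).
3. **Bias.** On a two-variable posterior with a rare mode, we compute the limiting fraction of that mode's probability which optimal VGPs retain (Theorem 4).

**Technical summary.** A product distribution that respects a constraint such as $z_1=z_2$ must be nearly deterministic on those variables. Under many such constraints, the VGP partitions its Gaussian input space into cells, one for each configuration. The auxiliary model describes each cell by a Gaussian, and the objective pays for the mismatch. We prove that, in any dimension, thin slabs are asymptotically the cheapest small cells. A small VGP cannot cut one direction finely enough to use slabs, so it must cut many directions. The cost is half the logarithm of their number.

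## 2 The Gap of the Variational Gaussian Process

We recall the model and its objective, and then study the objective with unlimited capacity. Logarithms are natural, and $\gamma$ denotes the standard Gaussian measure on $\mathbb R^c$ or its density.

### 2.1 Variational Gaussian processes

Write $p(z)=p(z\mid x)>0$ for a posterior on $\{\pm1\}^d$. A VGP has variational data $(s_l,t_l)\in\mathbb R^c\times\mathbb R^d$, $l=1,\dots,m$, and kernel
$$k(s,s')=\tau^2\exp\Big(-\tfrac12\sum_{j=1}^c\omega_j(s_j-s_j')^2\Big).$$
It generates
$$\xi\sim\gamma,\qquad f\mid\xi\sim\mathcal N(\mu(\xi),v(\xi)I_d),\qquad q(z\mid f)=\prod_{i=1}^d\frac1{1+e^{-z_if_i}},$$
where $\mu=K_{\xi s}K_{ss}^{-1}t$ and $v=K_{\xi\xi}-K_{\xi s}K_{ss}^{-1}K_{s\xi}$. Let $Q$ be this joint law and $q_{\rm VGP}$ its marginal on $z$. The conditional law $q_\xi$ of $z$ given $\xi$ is a product distribution. The *size* of the VGP is $m(c+d)$, the number of reals in its variational data.

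### 2.2 Variational objective

The auxiliary model $r(\xi,f\mid z)$ is a fully factorized Gaussian. We let its parameters be arbitrary functions of $z$, which covers every inference network, and write $r_z$ for its marginal on $\xi$. With $P=p(z)\,r(\xi,f\mid z)$, the objective $\widetilde{\mathcal L}$ of Tran et al. has gap
$$\Delta=\log p(x)-\widetilde{\mathcal L}=\mathrm{KL}(Q\,\|\,P).$$
Let $G(p)$ be the infimum of $\Delta$ over all VGPs and auxiliary models, including all $c$ and $m$. Let $G_S(p)$ be the infimum over those of size at most $S$.

### 2.3 Failure of universal approximation

Partition the line into intervals $A_z$ with $\gamma(A_z)=p(z)$, and output $z$ on $A_z$. VGPs can imitate this rule, so $q_{\rm VGP}$ can approach any $p$. The limiting gap of this construction is
$$\sum_zp(z)\,\mathrm{KL}(\gamma_{A_z}\,\|\,r_z),\tag{1}$$
where $\gamma_A$ is $\gamma$ conditioned on $A$. This is positive, because a truncated Gaussian is not Gaussian. Unless $p$ factorizes, no other construction removes the loss.

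**Theorem 1 (Tightness).** *For every strictly positive $p$ on $\{\pm1\}^d$, we have $G(p)\le\frac12\log(2\pi/e)<0.42$. Moreover, $G(p)=0$ if and only if $p$ is a product distribution.*

The proof is in Appendix C. The objective can therefore be made tight exactly when mean-field inference is already exact.

### 2.4 The sharp constant

Define
$$\kappa=\tfrac12\log\frac{\pi e}6\approx0.1765,\qquad\rho=e^{-1-\kappa}=\sqrt{\frac6{\pi e^3}}\approx0.3084.$$
On a short interval $\gamma$ is nearly uniform, and the divergence of a uniform law from its best Gaussian fit is $\kappa$. High dimensions offer many other cells of small measure, including unbounded ones. None is asymptotically better.

**Proposition 1.** *Let $A\subset\mathbb R^c$ have positive measure, with $\ell=\log(\rho/\gamma(A))\ge64$. Every Gaussian $r$, with any covariance, satisfies $\mathrm{KL}(\gamma_A\|r)\ge\kappa-32/\ell$.*

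Call $p$ *$h$-scattered* if $\max_zp(z)\le e^{-h}$ and $p(\mathcal C)\ge1-e^{-h}$ for some set $\mathcal C$ containing no two strings at Hamming distance one. For example, the noisy parity posterior $p(z)\propto\exp(d\prod_iz_i)$ is $h$-scattered with $h=(d-1)\log2$.

**Theorem 2 (Sharp gap).** *As $h\to\infty$, uniformly in $d$ and $p$:*

1. *if $\max_zp(z)\le e^{-h}$, then $G(p)\le\kappa+o(1)$, and $c=1$ suffices;*
2. *if $p$ is $h$-scattered, then $G(p)\ge\kappa-o(1)$.*

Appendices A and D contain the proofs.

## 3 Scaling the Variational Data

The interval construction cuts one axis exponentially many times. To see what smaller models achieve, let $d=2n$ and consider $n$ strongly coupled pairs,
$$p_n(z)\propto\exp\Big(n\sum_{i=1}^nz_iz_{n+i}\Big).$$
The set where all pairs agree has probability at least $1-ne^{-2n}$, so $p_n$ is $(n\log2)$-scattered.

Along an input axis, the most likely output of a VGP changes fewer than $dm$ times. Each input coordinate should therefore resolve only $O(\log S)$ nats, and about $k=n/\log S$ coordinates must take part. A cell that is thin in $k$ directions is at best like a $k$-dimensional ball, whose divergence from a Gaussian is $\frac12\log k+O(1)$. The next theorem makes this reasoning rigorous.

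**Theorem 3 (Gap versus size).** *There is an absolute constant $C$ with the following properties.*

1. *Every $h$-scattered $p$ satisfies $G_S(p)\ge\frac12\log(h/\log S)-C$ for all $S\ge2$.*
2. *If $n\ge2$ and $C\sqrt{n\log n}\le\log S\le n$, then $G_S(p_n)\le\frac12\log(n/\log S)+C$.*
3. *The infimum of $\mathrm{KL}(q_{\rm VGP}\|p_n)$ over VGPs of size at most $6n^2$ is zero.*

The proof is in Appendix E. Approximating $p_n$ takes at most quadratic size, whereas bringing the objective within $g$ nats of the log evidence takes size $\exp(\Omega(ne^{-2g}))$. Part 2 fits the independent pairs jointly, so that their losses do not add up.

## 4 Related Work

The auxiliary bound is due to Agakov & Barber (2004) and was developed by Salimans et al. (2015) and Ranganath et al. (2016). The latter note that it equals the usual bound when $r$ is the exact conditional law of the auxiliary variables. Sobolev & Vetrov (2019) tighten it by importance weighting. Our lower bounds concern the joint optimum, where $q$ may reshape itself to suit $r$.

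The closest negative result is that of Shekhovtsov et al. (2022). They characterize exactly tight autoencoders with exponential-family conditionals and show that deeper networks do not enlarge this class. Their approximate version assumes finite spaces and conditionals bounded away from zero. We allow nearly deterministic conditionals and unbounded dimension, and obtain sharp values of the gap. The distinction matters: for continuous data, Dai & Wipf (2019) close the autoencoder gap precisely in a deterministic limit. Jain et al. (2018) also use independent Ising blocks, to obtain linear lower bounds for variational families with certain closure properties.

The constant $\kappa$ is the loss of high-resolution scalar quantization (Gish & Pierce, 1968). Koch & Vázquez-Vilar (2018) prove converses in fixed dimension, and Zamir & Feder (1996) relate quantization loss to divergence from Gaussianity. Those results do not give Theorem 2. Here the dimension may exceed the number of cells, each cell has its own covariance, and assignments are random. A half-logarithmic term is also familiar from lossy source coding (Zhang et al., 1997). The new content of Theorem 3 is that the size of the kernel expansion sets the effective block length.

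Our proofs borrow the information-density approach to converses (Kostina & Verdú, 2012), Fourier bounds on concentration (Esseen, 1968), and random codebooks (Zador, 1982). Appendix C uses a special case of dimension-free identifiability of Gaussian mixtures (cf. Bakshi et al., 2022), which we prove directly.

## 5 Example: A Rare Mode

A gap would be harmless for inference if the optimizer still recovered the posterior. It need not. On $\{\pm1\}^2$, let
$$p^\epsilon(--)=\epsilon,\qquad p^\epsilon(+-)=p^\epsilon(-+)=\epsilon^2,\qquad p^\epsilon(++)=1-\epsilon-2\epsilon^2.$$
Giving the rare mode a cell of measure $a$ costs about $\kappa a$ for that cell. It costs a further $a$ for the hole left in the dominant cell. These costs push $a$ below $\epsilon$.

**Theorem 4 (Bias).** *As $\epsilon\to0$, $G(p^\epsilon)=(1-\rho)\epsilon+o(\epsilon)$. Any VGPs and auxiliary models with $\Delta\le G(p^\epsilon)+o(\epsilon)$ satisfy $q_{\rm VGP}(--)/\epsilon\to\rho$.*

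The proof is in Appendix F. With unlimited capacity and perfect optimization, the rare mode loses about 69% of its probability.

## 6 Discussion

On binary posteriors, the Gaussian auxiliary model limits the VGP in a way that more variational data cannot repair. The lower bounds in Theorems 1, 2 and 4 use only that $\xi$ is Gaussian, $q_\xi$ is a product, and $r_z$ is Gaussian. They persist with other kernels, with neural mappings, and with full auxiliary covariance. The lower bound in Theorem 3 uses both the kernel and the factorization of $r_z$.

Two questions remain open. We have no matching upper bound when $\log S\ll\sqrt{n\log n}$, where the gap may be much larger. Also, without the condition that all probabilities are small, we locate $\sup_pG(p)$ only between $\kappa$ and $\frac12\log(2\pi/e)$.

## A Gaussian Likelihood Ratios

Let $\psi(x)=x_+e^{-x}$. For a nondegenerate Gaussian $r$, put $L=\log(r/\gamma)$. A change of measure gives, for any set $E$,
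$$\int_E(L-\ell)_+\,d\gamma=e^{-\ell}\,\mathbb E_r[\psi(L-\ell)\mathbf 1_E].\tag{2}$$

**Lemma 1.**

*(a) If $\ell\ge64$, then $\mathbb E_r\psi(L-\ell)\le\rho(1+32/\ell)$.*

*(b) If $r$ is factorized, write $L=\sum_jL_j(\xi_j)$ for the coordinate log-likelihood ratios. For $\ell,\Lambda\ge1$,*
$$\mathbb E_r\big[\psi(L-\ell)\mathbf 1\{\max\nolimits_jL_j\le\Lambda\}\big]\le\sqrt{10\Lambda/\ell}.$$

*Proof.* In (a) we may rotate coordinates, so in both parts let $r=\bigotimes_j\mathcal N(\beta_j,\sigma_j^2)$. Put $\alpha_j=1-\sigma_j^2$. Under $r$, with independent standard normals $g_j$,
$$L_j=D_j-\tfrac{\alpha_j}2(g_j^2-1)+\beta_j\sigma_jg_j.$$
The mean and variance of $L_j$ are
$$D_j=\tfrac12(\sigma_j^2-1-\log\sigma_j^2+\beta_j^2),\qquad V_j=\tfrac12\alpha_j^2+\beta_j^2\sigma_j^2.$$
Since $x-1-\log x\le(x-1)^2/x$, we have $D_j\le V_j/\sigma_j^2$. Also
$$|\mathbb Ee^{itL_j}|=(1+\alpha_j^2t^2)^{-1/4}\exp\Big(-\frac{\beta_j^2\sigma_j^2t^2}{2(1+\alpha_j^2t^2)}\Big)\le(1+2V_jt^2)^{-1/4}.$$
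Let $\Gamma_a$ denote an independent Gamma variable with shape $a$ and unit scale. The function $\psi$ is the density of $\Gamma_2$, so $\mathbb E_r\psi(L-\ell)$ is the density of $\Gamma_2-L$ at $-\ell$. Fourier inversion gives
$$\mathbb E_r\psi(L-\ell)\le\frac1{2\pi}\int\frac{\prod_j(1+2V_jt^2)^{-1/4}}{1+t^2}\,dt.\tag{3}$$

(a) Let $V=\sum V_j$ and $D=\sum D_j$. If $V\ge16$, the product in (3) is at most $(32t^2)^{-1/4}$. Since $\int|t|^{-1/2}(1+t^2)^{-1}dt=\pi\sqrt2$, the bound is at most $2^{-7/4}<\rho$. If $V<16$ and $D\le\ell/2$, Chebyshev's inequality gives $\mathbb E_r\psi(L-\ell)\le r(L>\ell)\le64/\ell^2<\rho$.

In the remaining case, $D_j\le V_j/\sigma_j^2$ forces $\sigma_j^2<32/\ell$ for some $j$. Up to an additive constant, $-L_j$ is $\alpha_j/2$ times a noncentral $\chi_1^2$ variable. By its Poisson mixture representation, that variable is distributed as a central $\chi_1^2$ plus an independent term. Hence $\Gamma_2-L$ is distributed as $\Gamma_2+\alpha_j\Gamma_{1/2}$ plus an independent term.

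The density of $\alpha_j\Gamma_{1/2}$ is at most $\alpha_j^{-1/2}$ times that of $\Gamma_{1/2}$. The largest value of the density of $\Gamma_{5/2}$ is
$$(3/2)^{3/2}e^{-3/2}/\Gamma(5/2)=\rho.$$
So the density of $\Gamma_2-L$ is at most $\rho\alpha_j^{-1/2}\le\rho(1+32/\ell)$.

(b) Let $K=\sum_j\min(2V_j,1)$. By Bernoulli's inequality, the integrand in (3) is at most
$$(1+t^2)^{-1-K/4}\le\big(1+(1+K/4)t^2\big)^{-1}.$$
Thus (3) is at most $(4+K)^{-1/2}$, which suffices if $K\ge\ell/(10\Lambda)$.

Suppose $K<\ell/(10\Lambda)$. At most $4K$ coordinates have $V_j\ge1/8$, and on the stated event they contribute at most $4K\Lambda$ to $L$. Every other coordinate has $\sigma_j^2>1/2$, so their sum has mean at most $K$ and variance at most $K/2$. For $L>\ell$, this sum must exceed its mean by $\ell-5K\Lambda\ge\ell/2$. That has probability at most $2K/\ell^2\le1/(5\ell)$, and $\psi\le1$. ∎

*Proof of Proposition 1.* Let $a=\gamma(A)$. By (2) and Lemma 1(a),
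$$\mathrm{KL}(\gamma_A\|r)=-\log a-\frac1a\int_AL\,d\gamma\ \ge\ -\log a-\ell-\frac{\rho e^{-\ell}}a\Big(1+\frac{32}\ell\Big)=\kappa-\frac{32}\ell.\qquad∎$$

## B From Partitions to Variational Gaussian Processes

Let $\mathcal E_m$ be the closure in $L^2(\gamma)$ of the sums $\sum_{l=1}^ma_le^{\langle w_l,\xi\rangle}$, with $a_l\in\mathbb R^d$ and $w_l\in\mathbb R^c$. The union of these sets is dense in $L^2(\gamma)$. An *ideal model* replaces the law of $f\mid\xi$ by $\mathcal N(F(\xi),\tau^2I)$.

**Lemma 2.** *Fix $F\in\mathcal E_m$, $\tau>0$ and an auxiliary model. The gap and the $z$-marginal of the ideal model are limits of those of VGPs with the same $c$ and $m$.*

*Proof.* The gap equals
$$\mathbb E\log\gamma(\xi)-\frac d2\,\mathbb E\log(2\pi e\,v(\xi))+\mathbb E\sum_zq(z\mid f)\log\frac{q(z\mid f)}{p(z)r(\xi,f\mid z)}.$$
The last integrand is continuous and has at most quadratic growth in $(\xi,f)$. It therefore suffices to arrange that $\mu\to F$ in $L^2$, $v\le\tau^2$, and $\mathbb E\log(\tau^2/v)\to0$. By approximation we may take $F$ to be a sum with distinct nonzero $w_l$.

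Set $\omega_j=\omega$ and $s_l=w_l/\omega$. Then $k(\xi,s_l)$ is a constant multiple of $e^{-\omega|\xi|^2/2}e^{\langle w_l,\xi\rangle}$. Since $K_{ss}$ is invertible, we can choose the targets so that $\mu=e^{-\omega|\xi|^2/2}F$. This tends to $F$ as $\omega\to0$.

The ratio $v(\xi)/\tau^2$ is the supremum of $u(\xi)^2/\|u\|^2$ over functions $u$ that vanish at every $s_l$, in the reproducing kernel space of $k/\tau^2$. In the coordinate $x=\sqrt\omega(s-\xi)$, the function $e^{-|x|^2/2}\sum_\alpha u_\alpha x^\alpha$ has squared norm $\sum_\alpha\alpha!\,u_\alpha^2$ (Steinwart et al., 2006). This norm is rotation invariant. Hence multiplying a polynomial of degree less than $m$ by a unit linear form increases its norm by a factor of at most $\sqrt m$.

Put $x_l=\sqrt\omega(s_l-\xi)$ and use the polynomial $\prod_l(1-\langle x,x_l\rangle/|x_l|^2)$. We obtain
$$1\ge v(\xi)/\tau^2\ge\prod_l(1+\sqrt m/|x_l|)^{-2}.$$
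Finally, $\log(1+y)\le\sqrt y$, and $\mathbb E|x_l|^{-1/2}=O(\omega^{-1/4}|s_l|^{-1/2})=O(\omega^{1/4})$. ∎

Given factorized Gaussians $r_z$, define the cost
$$\mathcal J(z,\xi)=\log\frac{\gamma(\xi)}{p(z)r_z(\xi)}.$$

**Lemma 3.** *Let $Z:\mathbb R^c\to\{\pm1\}^d$ be measurable and let $R>0$. Take the ideal model with mean $RF$ and $\tau=1$, and the auxiliary model $r_z(\xi)\,\mathcal N(f;Rz,I)$. Put $\delta_i=4\mathbb E(F_i-Z_i)^2+2e^{-R/2}$ and $\delta=\sum_i\delta_i$. Then*
$$Q(z_i\ne Z_i(\xi))\le\delta_i,\qquad\Delta\le\mathbb E_Q\mathcal J(z,\xi)+3R\sqrt{d\delta}+5R^2\delta.$$

*Proof.* Where $|F_i-Z_i|\le1/2$, the conditional error probability is at most $\mathbb E[e^{-Z_if_i}\mid\xi]\le2e^{-R/2}$. Markov's inequality handles the other inputs. It follows that $\mathbb E|F-z|^2\le9\delta$. Next,
$$\Delta=\mathbb E\mathcal J+\mathbb E\log q(z\mid f)+\tfrac12\big(\mathbb E|f-Rz|^2-d\big).$$
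The middle term is nonpositive, and $(\mathbb E|f-Rz|^2)^{1/2}\le\sqrt d+3R\sqrt\delta$. ∎

Let $R\to\infty$, choosing $F$ with $\mathbb E|F-Z|^2\le e^{-R}$. Each $\mathcal J(z,\cdot)$ is quadratic, so Lemmas 2 and 3 and Cauchy–Schwarz give
$$G(p)\le\mathbb E\,\mathcal J(Z(\xi),\xi).\tag{4}$$

For lower bounds we discard $f$, which can only decrease the divergence. In those arguments $Q$ and $P$ denote the laws of $(\xi,z)$, and $L_z=\log(r_z/\gamma)$.

## C Proof of Theorem 1

**Upper bounds.** Use the intervals of Section 2.3, and let $r_z$ match the mean and variance of $\gamma_{A_z}$. Then the right side of (4) is (1). Melbourne et al. (2023, Theorem 1.1) prove that a real log-concave variable $X$ has differential entropy at least $\frac12\log\operatorname{Var}X+1$. Hence each divergence in (1) is at most $\frac12\log(2\pi/e)$.

If $p$ is a product, let $F$ be its constant vector of logits and take $r=\gamma\otimes\mathcal N(F,\tau^2I)$. The ideal gap is $\mathbb E\,\mathrm{KL}(q(\cdot\mid f)\|p)$, which tends to zero with $\tau$. Lemma 2 gives $G(p)=0$.

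**Converse.** We first record a fact about one-dimensional mixtures.

$(*)$ If a sequence of mixtures $\sum_zp(z)\mathcal N(a_z,\sigma_z^2)$ tends weakly to $\mathcal N(0,1)$, then $a_z\to0$ and $\sigma_z\to1$ for every $z$.

Indeed, tightness bounds the parameters. Every limit point satisfies $\sum_zp(z)e^{a_zt+\sigma_z^2t^2/2}=e^{t^2/2}$ for all $t$. Exponentials of distinct quadratics without constant terms are linearly independent, and the weights are positive. This proves $(*)$.

Suppose $\Delta\to0$ along a sequence, in which $c$ may vary. Write $r_z=\mathcal N(\beta_z,\Sigma_z)$. Pinsker's inequality gives $\mathrm{TV}(Q,P)\to0$, and so $\mathrm{TV}(\gamma,\sum_zp(z)r_z)\to0$. Applying $(*)$ to projections along arbitrary sequences of unit vectors gives $|\beta_z|\to0$ and $\|\Sigma_z-I\|_{\rm op}\to0$.

Suppose that $\|\Sigma_y-I\|_F$ stays bounded away from zero along a subsequence, for some $y$. Put
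$$A=\frac{\Sigma_y-I}{\|\Sigma_y-I\|_F},\qquad T=\frac{\xi^\top A\xi-\operatorname{tr}A}{\sqrt2}.$$
The matrix $\Sigma_z^{1/2}A\Sigma_z^{1/2}$ has Frobenius norm tending to one and operator norm tending to zero. The terms involving $\beta_z$ vanish in $L^2$. By the central limit theorem, $T-\mathbb E_{r_z}T$ is asymptotically standard normal under $r_z$, and so is $T$ under $\gamma$. These limits hold in Kolmogorov distance, so $(*)$ gives $\mathbb E_{r_y}T\to0$. But $\mathbb E_{r_y}T=\|\Sigma_y-I\|_F/\sqrt2+o(1)$, a contradiction.

Thus $\mathrm{KL}(r_z\|\gamma)\to0$ for every $z$, and
$$\mathbb E_\gamma\mathrm{TV}(q_\xi,p)=\mathrm{TV}(Q,\gamma\otimes p)\to0.$$
Product distributions form a closed set, so $p$ is a product. ∎

## D Proof of Theorem 2

**Part 1.** Use (1) again. Intervals inside $[-\sqrt h,\sqrt h]$ have length at most $\sqrt{2\pi}e^{-h/2}$. Their conditional densities are within a factor $1+o(1)$ of uniform, so their divergences are $\kappa+o(1)$. The other intervals have total mass at most $\gamma(|\xi|>\sqrt h)+2e^{-h}$, and each has divergence below $0.42$.

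**Part 2.** We first show that the assignment of $z$ to $\xi$ must be nearly deterministic.

**Lemma 4.** *If $\mathcal C$ contains no two strings at Hamming distance one, then for $0<\eta<1$,*
$$Q(q_\xi(z)<1-\eta)\le4\,Q(z\notin\mathcal C)/\eta.$$

*Proof.* Fix $\xi$, and let coordinate $i$ differ from a mode of $q_\xi$ with probability $\epsilon_i\le1/2$. We can sample $q_\xi$ by starting at that mode and independently replacing each coordinate by a fair sign with probability $2\epsilon_i$. Given a nonempty set of replaced coordinates, the sample is uniform on a subcube, at most half of which lies in $\mathcal C$. Hence $1-\max q_\xi\le2q_\xi(\mathcal C^c)$, and
$$\sum_zq_\xi(z)(1-q_\xi(z))\le1-(\max q_\xi)^2\le4q_\xi(\mathcal C^c).$$
Average over $\xi$ and apply Markov's inequality. ∎

Let $p$ be $h$-scattered with $h$ large. We may assume $\Delta\le\log h$. Data processing gives $Q(z\notin\mathcal C)\le(\Delta+\log2)/h$. With $\eta=h^{-1/2}$, the event $H=\{q_\xi(z)\ge1-\eta\}$ therefore satisfies
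$$Q(H^c)\le4\log(2h)/\sqrt h.\tag{5}$$

Take any event $E\subset H$ and any $\lambda\ge0$. Put $b=Q(E^c)$ and $\ell_z=-\lambda-\log p(z)$. By the log-sum inequality, $E^c$ contributes at least $b\log b$ to $\mathrm{KL}(Q\|P)$. On $E$,
$$\log\frac{dQ}{dP}=\log q_\xi(z)-\log p(z)-L_z\ \ge\ \log(1-\eta)+\lambda-(L_z-\ell_z)_+.$$
Integrate this, using $q_\xi(z)\le1$ and (2) for the last term:
$$\Delta\ge(1-b)\lambda+\log(1-\eta)+b\log b-e^\lambda\sum_zp(z)\,\mathbb E_{r_z}[\psi(L_z-\ell_z)\mathbf 1_E].\tag{6}$$

Choose $E=H$ and $\lambda=1+\kappa=-\log\rho$. Then $\ell_z\ge h-2$, so by Lemma 1(a) the subtracted term is at most $1+O(1/h)$. With (5), this gives $\Delta\ge\kappa-O(h^{-1/2}\log^2h)$. ∎

## E Proof of Theorem 3

### E.1 The lower bound

By enlarging $C$, we may assume that $h$ is large and $\Delta\le\log h$. Keep the event $H$ from Appendix D. Let $\Lambda=\log(cdmh)$. Since $h\le d$, we have $\Lambda\le3\log S$.

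On $H$, every coordinate of $z$ has conditional probability greater than $1/2$. By symmetry of the noise and the logistic function, $z_i\mu_i(\xi)>0$ for all $i$.

Fix all inputs except $\xi_j$. Then each $\mu_i$ is a positive function times a sum of at most $m$ real exponentials in $\xi_j$. By Rolle's theorem, it vanishes identically or has at most $m-1$ zeros. So at most $dm$ strings $z$ occur on this line within $H$.

For each such string, Markov's inequality shows that $\{L_{z,j}(\xi_j)>\Lambda\}$ has Gaussian measure at most $e^{-\Lambda}$. Summing over strings and coordinates,
$$Q\big(H\cap\{\max\nolimits_jL_{z,j}>\Lambda\}\big)\le cdm\,e^{-\Lambda}=1/h.$$

Apply (6) with
$$E=H\cap\{\max\nolimits_jL_{z,j}\le\Lambda\},\qquad\lambda=\tfrac12\log\frac h{20\Lambda}.$$
If $\lambda<0$, the claim is trivial. Otherwise $\ell_z\ge h/2$, and Lemma 1(b) bounds the subtracted term in (6) by $1$. By (5), $b\lambda=o(1)$. Hence $\Delta\ge\lambda-1-o(1)$, which proves part 1.

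### E.2 The construction

We prove the following for all large $n$ and all $1\le c\le\sqrt n$, with an absolute constant $C_0\ge1$. There is a VGP for $p_n$ with
$$\log m\le C_0(n/c+c\log n),\qquad\Delta\le\tfrac12\log c+6.\tag{7}$$
Part 2 follows by taking $c=\lceil4C_0n/\log S\rceil\le5C_0n/\log S$. For $C$ large, the assumed range of $S$ forces $n$ to be large and $c\le\sqrt n$. It also makes both $\log m$ and $\log(c+2n)$ at most $\frac12\log S$.

Let $B$ be the power of two in $[n^8,2n^8)$. Let $N$ be the largest power of two for which $M=2^n/(BN)^c$ is at least $n^{2c}$. Then $M$ is a power of two, and
$$n^{2c}\le M<(2n^2)^c,\qquad1\le N\le2^{n/c}.$$
We cut each axis into at most $BN$ pieces, and then divide each bounded box into $M$ roughly round cells.

**Step 1: a quantizer for the cube.** Let $\Omega_c\in[c^{-c},6]$ be the volume of the unit ball, and put $\nu=M\Omega_c/e^2\le M$. Draw $M$ independent uniform points from $[-1/c,1+1/c]^c$, a cube of volume at most $e^2$.

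For $\theta\in[0,1]^c$ and $t\le1/c$, the nearest point is farther than $t$ with probability at most $e^{-\nu t^c}$. No point is farther than $2\sqrt c$. The mean squared distance to the nearest point is therefore at most
$$\Gamma(1+2/c)\,\nu^{-2/c}+4c\,e^{-\nu c^{-c}}\le(1+2/c)\,\nu^{-2/c}.$$
Here we used $\Gamma(1+2/c)\le1+1/c$ and $\nu c^{-c}\ge\sqrt M/e^2$. Fix a codebook that achieves this bound on average over uniform $\theta$.

Divide the unit cube into $B^c$ equal pixels. Let $y(\theta)$ be the codeword nearest the center of the pixel containing $\theta$. This increases distances by at most $\sqrt c/B\le\nu^{-1/c}/c$. Define $\sigma$ by $\sqrt c\,\sigma=(1+2/c)\nu^{-1/c}$. Then $n^{-3}\le\sigma\le3$, and $\mathbb E|\theta-y(\theta)|^2\le c\sigma^2$ for uniform $\theta$. Stirling's formula gives
$$\log M+\frac c2\log(2\pi e\sigma^2)\le4+\log\Big[\Big(\frac{2e}c\Big)^{c/2}\Gamma\Big(\frac c2+1\Big)\Big]\le\frac12\log c+5.\tag{8}$$

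**Step 2: a partition of Gaussian space.** Cut the line into $B$ intervals $I_a$ of equal Gaussian probability. A bounded interval has left endpoint $x_a$ and width $w_a\in[1/B,n]$. If $\xi_j\in I_{a_j}$ and this interval is bounded, write
$$N(\xi_j-x_{a_j})/w_{a_j}=b_j+\theta_j,\qquad b_j\in\{0,\dots,N-1\},\quad\theta_j\in[0,1).$$
On the two unbounded intervals put $b_j=\theta_j=0$.

Encode all the pairs $(a_j,b_j)$ in binary, and call these the *coarse bits*. Encode the index of $y(\theta)$ as the *fine bits*. There are exactly $n$ bits in total. Repeating them twice defines $Z(\xi)\in\{\pm1\}^{2n}$.

For any $z$, decode its first half as $(a,b,y)$. If some $I_{a_j}$ is unbounded, take $r_z=\gamma$. Otherwise take
$$r_z=\bigotimes_j\mathcal N\Big(x_{a_j}+\frac{w_{a_j}(b_j+y_j)}N,\ \frac{\sigma^2w_{a_j}^2}{N^2}\Big).$$
Let $\varphi$ be the standard normal density. When all the intervals are bounded,
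$$\mathcal J(Z(\xi),\xi)=n\log(1+e^{-2n})+\sum_j\log\big(Bw_{a_j}\varphi(\xi_j)\big)+\log M+\frac c2\log(2\pi\sigma^2)+\frac{|\theta-y(\theta)|^2}{2\sigma^2}.$$
The complementary event has probability at most $2c/B$. Its cost is $O(n)$, as are the constant terms in the display.

Let $o_a$ be the oscillation of $\log\varphi$ on a bounded interval $I_a$. These intervals lie within $\pm\sqrt{2\log B}$, so $\sum_ao_a\le2\log B$. On $I_a$ we have $|\log(Bw_a\varphi)|\le o_a$, because $Bw_a\varphi$ has average one there. Thus the sum over $j$ has expectation $o(1)$, and the law of $\theta$ is within $c(2+2\log B)/B$ of uniform in total variation. The last term of the cost is at most $2cn^6$, so replacing the law of $\theta$ by the uniform law changes its expectation by $o(1)$. By (8),
$$\mathbb E\mathcal J(Z(\xi),\xi)\le\tfrac12\log c+5+o(1).\tag{9}$$

**Step 3: trigonometric approximation of the bits.** Let $X\in[-\frac12,\frac12]$ have the Fejér density $D^{-1}(\sin\pi Dx/\sin\pi x)^2$, so that $\mathbb EX^2\le1/(4D)$. Let $g$ be a step function with period $T$ and at most $J$ jumps per period. We use two facts.

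- For each value $u$, the function $x\mapsto\Pr(g(x+TX)=u)$ is a trigonometric polynomial. It has at most $2D$ terms, coefficients of modulus at most one, and frequencies at most $2\pi D/T$.
- The density of $\xi_j/T$ modulo one is at most $1+T$. Hence $\Pr(g(\xi_j+TX)\ne g(\xi_j))\le J(1+T)/\sqrt D$.

A coarse bit is a step function of one coordinate with at most $BN$ pieces. Extend it periodically from $[-n,n)$, which changes it with probability at most $2e^{-n^2/2}$. Smoothing with $D=(nN)^{O(1)}$ then gives squared $L^2$ error at most $(nN)^{-100}$.

A fine bit is a function of the $c$ pixel indices $\lfloor B\theta_j\rfloor$. On a bounded $I_a$, the pixel index agrees with a step function $g_a$ of period $T_a=w_a/N$ with $B$ jumps per period. For unbounded $I_a$, take $g_a=0$ and $T_a=1$. Let $\tilde a$ be the interval index, extended periodically from $[-n,n)$.

With independent Fejér variables $X,X'$, define a randomized pixel index as follows. Set $a'=\tilde a(\xi_j+2nX)$ and output $g_{a'}(\xi_j+T_{a'}X')$. A union bound shows that this differs from the true index with probability at most
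$$2e^{-n^2/2}+\frac{B(1+2n)+B^2(1+n)}{\sqrt D}\le n^{-102},$$
for a suitable $D=n^{O(1)}$. The probability of each output is a trigonometric polynomial in $\xi_j$ with at most $4BD^2$ terms. This count does not depend on $N$.

Randomize all coordinates independently and take the conditional expectation of the fine bit given $\xi$. The result has at most $(4B^2D^2)^c$ terms and squared error at most $4cn^{-102}\le n^{-100}$.

All these approximations are sums of at most $U$ terms $a_we^{i\langle w,\xi\rangle}$, with $|a_w|\le1$ and $|w|\le U$. Here $U=(Nn^c)^{O(1)}$ is an integer, which we take to be at least $(nN)^{100}$.

**Step 4: real exponentials.** Truncate the Hermite expansion of $e^{i\langle w,\xi\rangle}$, in the direction $w$, at degree $U^6$. The squared error is
$$\Pr\big(\mathrm{Poisson}(|w|^2)>U^6\big)\le U^{-4}.$$
So each approximation from Step 3 is within $1/U$ in $L^2$ of a sum of $U$ real polynomials, each of degree at most $U^6$ in a single linear form $x$.

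Replacing $x$ by $(e^{tx}-1)/t$ and letting $t\to0$ exhibits each such polynomial as an $L^2$ limit of sums of $U^6+1$ real exponentials. Collecting all the bits, we obtain $F\in\mathcal E_m$ with $m\le nU(U^6+1)$, which is the size required in (7). The errors $\mathbb E(F_i-Z_i)^2$ are at most $4(nN)^{-100}$ for coarse bits and $4n^{-100}$ for fine bits.

**Step 5: the cost of errors.** Apply Lemma 3 with $R=n^2$. Then $\delta=O(n^{-99})$, and both remainder terms are $o(1)$. It remains to compare $\mathcal J(z,\xi)$ with $\mathcal J(Z(\xi),\xi)$.

If $z\ne Z(\xi)$ but all coarse bits are correct, the cost increases by at most $2n^2+2cn^6$. This event has probability at most $\delta$, so it contributes $o(1)$.

Some coarse bit is wrong with probability $O(n(nN)^{-100})$. Every $r_z$ has coordinate means of modulus at most $3n$ and standard deviations in $[(2n^{11}N)^{-1},3n]$. Hence $|\mathcal J(z,\xi)|\le(nN)^{30}(1+|\xi|^2)$ for all $z$. By Cauchy–Schwarz, this event also contributes $o(1)$.

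Together with (9) and Lemma 2, this proves (7).

### E.3 The marginal

Take the ideal model with $c=n$, $\tau=1$ and $F_i=F_{n+i}=R\sinh\xi_i$. It uses $m=2n$ exponentials, so the size is $6n^2$. The pairs are independent, and the law of each is invariant under a joint sign change. Their correlation is continuous in $R$, equals zero at $R=0$, and tends to one as $R\to\infty$. Some $R$ therefore gives correlation $\tanh n$, and the marginal is then exactly $p_n$. Lemma 2 proves part 3. ∎

## F Proof of Theorem 4

**Upper bound.** Let $Z=(--)$ on a centered interval of Gaussian measure $\rho\epsilon$, and let $Z=(++)$ elsewhere. Match moments for $r_{--}$, and take every other $r_z=\gamma$. By (4),
$$G(p^\epsilon)\le\epsilon+\rho\epsilon(\log\rho+\kappa)+o(\epsilon)=(1-\rho)\epsilon+o(\epsilon).$$

**Lower bound.** Let $\mathsf d(x,y)=x\log(x/y)-x+y$. This function is jointly convex, homogeneous, and at least $(\sqrt x-\sqrt y)^2$. We have
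$$\Delta\ge\sum_zI_z,\qquad I_z=\int\mathsf d\big(q_\xi(z),\,p^\epsilon(z)e^{L_z}\big)\,d\gamma\ge0.$$
Assume $\Delta\le\epsilon$, and put $a=q_{\rm VGP}(--)$. Convexity gives $\mathsf d(a,\epsilon)\le\epsilon$ and $\mathsf d(Q(z_1\ne z_2),2\epsilon^2)\le\epsilon$. Hence $a\le e\epsilon$ and $Q(z_1\ne z_2)=o(\epsilon)$.

Fix $\eta\in(0,\frac12)$ and let $A=\{\xi:q_\xi(--)\ge1-\eta\}$. By Lemma 4,
$$a':=Q(\xi\in A,\ z=(--))=a-o(\epsilon).$$
Also $a'\le\gamma(A)\le2a$.

*The rare cell.* Put $\lambda=\log(a/(\rho\epsilon))\le3$ and $\ell=\log(\rho/a)$, which tends to infinity. On $A$, writing $q=q_\xi(--)$,
$$q\log\frac q{\epsilon e^{L_{--}}}\ge q\big(\lambda+\log(1-\eta)\big)-(L_{--}-\ell)_+.$$
By (2) and Lemma 1(a), the subtracted term integrates to at most $a+o(\epsilon)$. On $A^c$, the log-sum inequality bounds the integral of the left side below by $(a-a')\log((a-a')/\epsilon)=-o(\epsilon)$. Since $\lambda\le3$, we have $a'\lambda\ge a\lambda-o(\epsilon)$. Therefore
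$$I_{--}\ge a\lambda-2a+\epsilon-O(\eta\epsilon)-o(\epsilon).$$

*The hole in the dominant cell.* Pinsker's inequality and $p^\epsilon(++)=1-O(\epsilon)$ give $\mathrm{TV}(\gamma,r_{++})=O(\sqrt\epsilon)$. In the coordinates of Lemma 1,
$$\int\sqrt{\gamma\,r_{++}}=\prod_j\Big(\frac{2\sigma_j}{1+\sigma_j^2}\Big)^{1/2}\exp\Big(-\frac{\beta_j^2}{4(1+\sigma_j^2)}\Big)\ge1-O(\sqrt\epsilon).$$
So $\sum_j[(\sigma_j-1)^2+\beta_j^2]=O(\sqrt\epsilon)$, and hence $\mathbb E_\gamma L_{++}^2=O(\sqrt\epsilon)$.

Gaussian hypercontractivity gives $\|L\|_8\le7\|L\|_2$ for quadratic polynomials. Thus $\gamma(L_{++}<-\eta)=O(\epsilon^2/\eta^8)$, and
$$y:=p^\epsilon(++)\,r_{++}(A)\ge e^{-\eta}a-o(\epsilon).$$
On the other hand, $x:=Q(\xi\in A,\ z=(++))\le2\eta a$. Restricting $I_{++}$ to $A$,
$$I_{++}\ge(\sqrt y-\sqrt x)^2\ge(1-\sqrt\eta)\,y-x/\sqrt\eta\ge a-O(\sqrt\eta\,\epsilon)-o(\epsilon).$$

Add the two estimates, let $\epsilon\to0$, and then let $\eta\to0$. This gives
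$$\Delta/\epsilon\ \ge\ 1-\rho+\mathsf d(a/\epsilon,\rho)-o(1).$$
The term $\mathsf d(a/\epsilon,\rho)$ is nonnegative, and it tends to zero only if $a/\epsilon\to\rho$. Together with the upper bound, this proves both claims. ∎
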